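# The value of a random integer program has no closed form with polynomially bounded rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blair and Jeroslow expressed the value of an integer program with fixed matrix and objective as a closed form in the right-hand side. We show that no such expression exists when the matrix also varies, not even one that is correct on a positive fraction of instances.

Our closed forms are finite expressions in real constants, arithmetic, radicals and other algebraic functions, exponentials, logarithms, maxima, greatest common divisors and rounding. The numbers rounded must be polynomially bounded in the data, which is automatic for algebraic formulas with rational constants. Fix $m<n$, and take a uniformly random positive program with $m$ equations and $n$ variables. Its columns generate $\mathbb Z^m$, and its right-hand side has polynomial size, at or above the threshold for feasibility. We prove that: (1) the rescaled set of integer solutions of the equations is asymptotically independent of every closed form; (2) every closed form gives the optimal value with probability tending to zero; (3) every closed form gives the Frobenius number of $n\ge3$ integers only on a set of density zero.

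*Key words:* Integer Programming, Value Function, Closed Forms, Frobenius Number, Random Lattices.

## 1. Introduction

Let $G(A,b,c)$ be the optimal value of

$$\min\ cx\quad\text{subject to}\quad Ax=b,\quad x\ge0,\quad x\text{ integer},\tag{1.1}$$

where $A$ is $m$ by $n$, and let $R(A,b,c)$ be the value of the linear relaxation. An inconsistent program has value $+\infty$. Blair and Jeroslow (1982) proved that, for fixed $A$ and $c$, both $G$ and a test for consistency are built from linear functions of $b$ by non-negative combinations, maxima and rounding up. In this sense integer programming is linear programming with one more operation.

For linear programs the matrix need not be fixed. Cramer's rule gives one formula for $R$ in all the data, once $m$ and $n$ are given. Does rounding, perhaps helped by radicals or transcendental functions, do the same for $G$? For one equation, this is closely tied to the old search for a formula for the Frobenius number.

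We show that the answer is negative in a strong sense. Put $d=n-m\ge1$. Draw the entries of $A$ and $c$ from $[1,N]$, subject to the columns of $A$ generating $\mathbb Z^m$. Draw those of $b$ from $[1,N^\beta]$, where $\beta\ge n/d$ is fixed. Let $f$ be any finite expression of the kind described in the abstract, in which only numbers of size $N^{O(1)}$ are rounded. As $N\to\infty$, the following hold.

- The integer solutions of $Ax=b$, suitably rescaled, behave as a random translate of a random lattice, *independent of $f$* (Theorem 5.1).
- On consistent instances the error of the linear relaxation is typically $O(N^{n/d})$. The probability that $f$ has error $o(N^{n/d})$ tends to zero (Theorem 6.1).
- For $\beta=n/d$, the sign of $f$ misjudges consistency with a probability bounded below independently of $f$ (Theorem 6.2).
- For $n\ge3$, the normalized Frobenius number is asymptotically independent of $f$. The Frobenius number equals $f$, even to relative error $o(1)$, only on a set of density zero (Theorem 7.1).

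Some bound on the numbers rounded is necessary. With unrestricted exponentiation and integer division, every Kalmár elementary function has a finite expression (Mazzanti, 2002). Our closed forms also exclude sums or minima over ranges that depend on the data. They exclude the modular inverse, which is itself the value of a program with two variables. We obtain no rates of convergence.

The closest earlier results are of three kinds.

Curtis (1990) proved that no finite list of polynomials gives the Frobenius number of three integers. Results of this algebraic type say nothing about rounding, as Liu (2026) notes for a recent one.

Mansour, Schieber and Tiwari (1991) and van den Dries and Moschovakis (2009) proved that coprimality cannot be decided in boundedly many rational operations and roundings. These are worst-case bounds, obtained on special inputs, and they do not cover radicals or transcendental functions.

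Schmidt (1998) and Marklof (2010) found limit laws for the lattices that occur here, and Marklof deduced the limit law of the Frobenius number. We show that such laws survive conditioning on any closed form.

For data depending polynomially on one parameter, eventually quasi-polynomial formulas do exist (Bogart, Goodrick and Woods, 2017). Bogart, Goodrick, Nguyen and Woods (2019) excluded formulas for certain two-parameter problems with alternating quantifiers, assuming $P\ne NP$. That route is closed to us, since our problems are solvable in polynomial time (Lenstra, 1983; Kannan, 1992).

Section 2 gives the definitions. Section 3 shows that, along any line, the integers computed by a closed form are mostly polynomial on long arithmetic progressions. Section 4 shows that modular inverses are equidistributed on such progressions. In Section 5 we construct lines of programs along which the solution set is sheared by a modular inverse, and deduce independence. Section 6 treats (1.1), and Section 7 the Frobenius number.

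We write $e(x)=\exp(2\pi i x)$, and $\bar x$ for the inverse of $x$ modulo a prime $p$. The *parameter* of a progression $\{x_0+qh:0\le h<L\}$ is $h$, and its *length* is $L$.

## 2. Closed forms and grids; general background

**Definition 2.1.** A real function of several real variables is *basic* if it is definable in $\mathbb R_{\rm an,exp}$. That is, its graph has a first-order description over the reals using real constants, $+$, $\cdot$, $<$, $\exp$, and restrictions of analytic functions to compact boxes.

Basic functions are closed under composition and definition by cases. They include the field operations, maxima, the real roots of a polynomial as functions of its coefficients, real powers, $\exp$, $\log$, and the sine on $[0,2\pi]$. We assign the value $0$ wherever such a function is undefined.

The structure $\mathbb R_{\rm an,exp}$ is o-minimal (van den Dries and Miller, 1994). We need only the following consequence of smooth cell decomposition (van den Dries, 1998, Chapters 3 and 7), so any o-minimal expansion of the real field would serve.

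**Proposition 2.2.** *Let $\varphi(u,t)$ be basic and let $r\ge0$. There is a $\kappa$ such that, for every vector $u$, at most $\kappa$ points cut the $t$-axis into open intervals with the following property. On each interval, the derivatives of $\varphi(u,\cdot)$ of orders $0,\dots,r$ exist and are continuous, monotone, and of constant sign (possibly zero).*

**Definition 2.3.** A *closed form* in variables $u$, with real constants $\xi$, consists of an exponent $C$, a list of steps defining integers $w_1,\dots,w_k$, and an output $f=\varphi_{k+1}(u,\xi,w_1,\dots,w_k)$. Each step has one of the forms

(i) $w_j=\lceil\varphi_j(u,\xi,w_1,\dots,w_{j-1})\rceil$;

(ii) $w_j=\gcd(w_i,w_{i'})$ with $i,i'<j$.

All the $\varphi_j$ are basic. When the form is evaluated *at size $N$*, the value of $\varphi_j$ in (i) is replaced by $0$ if its absolute value exceeds $N^C$. A *test* is the indicator function of a set $\{u:f(u)>0\}$, with $f$ a closed form.

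A formula that rounds only numbers of size at most $N^C$ is unaffected by the replacement. Trigonometric functions of such numbers are obtained by reduction modulo $2\pi$. Closed forms can be substituted into each other, with the truncation levels carried as constants. Boolean combinations of tests are tests.

Throughout, $N\to\infty$ while the steps and the exponent stay fixed. **The constants $\xi$ may depend on $N$ in any way.** Equivalently, all our estimates are uniform in $\xi$.

**Proposition 2.4.** *Suppose that there are no constants $\xi$ and that the $\varphi_j$ are semialgebraic over $\mathbb Q$. Then, on integer inputs of size $N^{O(1)}$, no replacement occurs if $C$ is large enough.*

**Proof.** By cylindrical decomposition, each value $\varphi_j(v)$ is a root of a non-zero polynomial $P(v,\cdot)$, with $P$ from a finite list of integer polynomials. For integer $v$, Cauchy's bound on roots makes $|\varphi_j(v)|$ polynomially bounded in $v$. Now use induction on $j$. ∎

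Thus every formula made from rational constants, arithmetic, radicals, maxima, gcd and rounding is covered without restriction.

**Definition 2.5.** An integer matrix with $m$ rows is *primitive* if its columns generate $\mathbb Z^m$. Fix $n>m\ge1$ and $\beta\ge n/d$. A *random program* is a uniformly chosen integer triple $(A,b,c)$ with $A$ primitive, the entries of $A$ and $c$ in $[1,N]$, and those of $b$ in $[1,N^\beta]$. We put

$$\rho=N^{m/d},\qquad\text{so that}\qquad N\rho=N^{n/d}.$$

Primitive matrices have positive lower density, since two distinct maximal minors are coprime with positive density (Poonen, 2003, Theorem 3.1). Conditioning on primitivity therefore multiplies probabilities by at most a constant.

A bound holds *typically* if, for each $\eta>0$ and all large $N$, it holds with probability at least $1-\eta$, with constants depending on $\eta$. For example, a fixed non-zero polynomial in the entries of $A/N$, $b/N^\beta$ and $c/N$ is typically bounded away from zero.

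A *grid* is a translate of a lattice. Put $s=d+1$. Let $H$ be the group of real $s$ by $s$ matrices with determinant one and last row $(0,\dots,0,1)$, and let $\Gamma$ be its subgroup of integer matrices. The grids of covolume one in $\mathbb R^d$ form the space $\mathcal X=H/\Gamma$. The group $H$ is unimodular, and $\mathcal X$ has a unique $H$-invariant probability measure $\mu$. This measure has full support and is also invariant under reflections. Given the lattice, the translation is uniform, so for compact $E\subset\mathbb R^d$,

$$\mu\{\text{grids meeting }E\}\le\operatorname{vol}E.\tag{2.1}$$

Write $A=(B\mid B')$ with $B$ square, and write $y$ for the last $d$ coordinates of $x$. Suppose $A$ is primitive and $B$ is non-singular. As $x$ runs over all integer solutions of $Ax=b$, of either sign, $y$ runs over a grid of covolume $|\det B|$. This is the set underlying the group problem of Gomory (1969). Dividing it by $|\det B|^{1/d}$ gives a point

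$$S(A,b)\in\mathcal X.$$

When $B$ is singular, which has probability $o(1)$, define $S(A,b)$ arbitrarily.

## 3. Closed forms are polynomials on progressions

We begin with a partition lemma of the type used by Gowers (2001, Section 5). It rests on the following consequence of Weyl's inequality, which is also proved there. For each $r\ge1$ there is a $\gamma\in(0,1]$ such that, for all large $X$ and all real $\alpha$, some positive integer $q\le X$ has $\alpha q^r$ within $X^{-\gamma}$ of an integer.

**Lemma 3.1.** *For each $r$ there is a $\delta>0$ with the following property. If $L$ is large and $P$ is a real polynomial of degree at most $r$, then $\{0,\dots,L-1\}$ can be partitioned into progressions of length at least $L^\delta$. On each of them, $P$ is within $\frac12+o(1)$ of an integer polynomial of degree at most $r$ in the parameter. The $o(1)$ is uniform in $P$.*

**Proof.** The case $r=0$ is clear. Otherwise let $\alpha$ be the coefficient of degree $r$, and choose $q\le L^{1/2}$ with $\alpha q^r$ within $L^{-\gamma/2}$ of an integer. Cut each residue class modulo $q$ into progressions with lengths between $L'$ and $2L'$, where $L'=\lfloor L^{\gamma/(4r)}\rfloor$. On each of them the leading term $\alpha q^rh^r$ is an integer multiple of $h^r$ plus $O(L^{-\gamma/4})$. Apply induction to the remaining terms. ∎

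**Theorem 3.2.** *Fix a closed form and $\varepsilon>0$. There are $\delta>0$ and $D$ such that the following holds, uniformly in the real vectors $u_0,u_1$. Let $I$ be an interval of integers with $N^\varepsilon\le|I|\le N^{1/\varepsilon}$, and evaluate the form at $u_0+xu_1$ for $x\in I$.*

*There are disjoint progressions in $I$, each of length at least $N^\delta$. Each carries $k$ integer polynomials in its parameter, of degree at most $D$ and with coefficients of size $N^{O(1)}$. All but $o(|I|)$ points of $I$ lie in one of the progressions and have $w_1,\dots,w_k$ equal to the values of its polynomials.*

**Proof.** We use induction on the number of steps, starting from the single progression $I$. It suffices to treat the next step on one progression, with parameter $0\le h<L$ and $L\ge N^\delta$, and with the earlier $w_j$ replaced by their polynomials. We may subdivide it into progressions whose lengths are at least a fixed power of $L$, and we may lose $o(L)$ points. Subdivision preserves the conditions on the earlier polynomials.

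One operation will recur. If a progression is cut at boundedly many points, we discard the pieces shorter than the square root of its length. This loses a proportion $o(1)$.

*A rounding step.* The number to be rounded is $\varphi(h)$, where $\varphi(t)$ is defined for all real $t$ and $|\varphi(t)|\le N^C$. It is a fixed basic function of $t$ and of certain parameters: $\xi$, $N^C$, the line, and the coefficients of the earlier polynomials. So Proposition 2.2 applies uniformly. Use it with a fixed $r$ such that $L^{r/4}\ge N^{C+1}$.

Suppose $|\varphi^{(j-1)}|\le K$ on an interval where $\varphi^{(j)}$ is monotone and of constant sign. If $t$ is at distance more than $\lambda$ from both ends, then $|\varphi^{(j)}(t)|\le2K/\lambda$. This follows by integrating on the side of $t$ where $|\varphi^{(j)}|$ is larger. Taking $\lambda=L^{1/2}$ and discarding $O(L^{1/2})$ points, we are left with boundedly many intervals on which

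$$|\varphi^{(r)}|\le2^rN^CL^{-r/2}.$$

Cut these into intervals of $\lfloor L^{1/4}\rfloor$ points, discarding the remainders. On each, $\varphi$ differs from a Taylor polynomial of degree less than $r$ by $O(N^CL^{-r/4})=o(1)$.

Lemma 3.1 now gives progressions at whose points $|\varphi-Q|<1$, with $Q$ an integer polynomial in the new parameter. At these points $\lceil\varphi\rceil$ is $Q$ or $Q+1$, according to the sign of $\varphi-Q$. By Proposition 2.2, boundedly many cuts make this sign constant. The coefficients of $Q$ are $O(N^C)$, by interpolation at the first $r$ points.

*A gcd step.* Let the arguments be $U,V\in\mathbb Z[h]$, which we may assume are not both zero. Write $U=WU_1$ and $V=WV_1$, where $W$ is their greatest common divisor in $\mathbb Z[h]$. The degrees are bounded, so these factors have coefficients of size $N^{O(1)}$. The value of the step is

$$|W(h)|\,g(h),\qquad g(h)=\gcd(U_1(h),V_1(h)).$$

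All the $g(h)$ divide one positive integer $R_0\le N^{O(1)}$, namely the absolute value of the resultant or of a non-zero constant among $U_1,V_1$. For each prime $\ell$, one of $U_1,V_1$ is a non-zero polynomial modulo $\ell$.

Put $z=\eta\log N$, with $\eta>0$ small and fixed. For a prime $\ell\le z$, let $\ell^*$ be the least power of $\ell$ that is at least $z^2$. Let $q=\prod_{\ell\le z}(\ell^*)^D$. Chebyshev's estimate gives $q\le e^{O(Dz)}$, so $q\le L^{1/2}$ if $\eta$ is small enough. If $g(h)\nmid q$, there are two possibilities.

(a) A prime $\ell>z$ divides $g(h)$. At most $\log R_0/\log z$ such primes divide $R_0$, and each confines $h$ to at most $D$ classes modulo $\ell$. The proportion of such $h$ is at most

$$\frac{\log R_0}{\log z}\,D\Big(\frac1z+\frac1L\Big)=o(1).$$

(b) $(\ell^*)^D$ divides $g(h)$ for some $\ell\le z$. Take one of $U_1,V_1$ that is non-zero modulo $\ell$. By Gauss's lemma, over the algebraic closure of $\mathbb Q_\ell$ it is a unit times at most $D$ factors $\alpha h-\alpha'$ with $\max(|\alpha|_\ell,|\alpha'|_\ell)=1$. One factor must have absolute value at most $1/\ell^*$. Then its $\alpha$ is a unit, and $h$ is determined modulo $\ell^*$. The proportion of such $h$ is at most $zD(z^{-2}+L^{-1})=o(1)$.

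For all other $h$ we have $g(h)=\gcd(U_1(h),V_1(h),q)$, which depends only on $h$ modulo $q$. Pass to the residue classes modulo $q$, and cut them at the real roots of $W$. ∎

The derivative estimate above is a device of Bombieri and Pila (1989). Taylor expansion on short intervals is also familiar from the study of rounded smooth sequences; see Konieczny and Müllner (2024). Here the uniformity in Proposition 2.2 lets the argument pass through any nesting of roundings and basic functions.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $F$ be a test. There are disjoint progressions in $I$, of length at least a fixed power of $N$, such that $F(u_0+xu_1)$ agrees with the indicator of their union at all but $o(|I|)$ points.*

**Proof.** Substitute the polynomials into $\varphi_{k+1}$. By Proposition 2.2, boundedly many cuts in each progression make its sign constant. Keep the long pieces on which it is positive. ∎

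## 4. Some results on modular inverses

The next proof uses shifts by products, a method going back to Vinogradov, in the form used by Friedlander and Iwaniec (1985).

**Lemma 4.1.** *Fix $0<\delta\le1$ and an integer $\nu\ne0$. Let $\mathcal P$ be a family of disjoint progressions in $\{1,\dots,p-1\}$, each of length at least $p^\delta$. As the prime $p$ tends to infinity, uniformly in $\mathcal P$,*

$$\sum_{P\in\mathcal P}\Big|\sum_{x\in P}e(\nu\bar x/p)\Big|=o(p).\tag{4.1}$$

**Proof.** On residues modulo $p$, put $\omega(x)=e(\nu\bar x/p)$ and $\omega(0)=0$. Let $J=\lfloor p^{\delta/3}\rfloor$ and $T(x,z)=\sum_{i=1}^J\omega(x+iz)$. For $x\in\bigcup\mathcal P$, let $q(x)$ be the step of the progression containing $x$.

Shifting a progression by $ij$ of its steps, with $1\le i,j\le J$, changes its sum by at most $2J^2$. Averaging over $i$ and $j$ bounds the left side of (4.1) by

$$J^{-2}\sum_x\sum_{j=1}^J|T(x,jq(x))|+O(J^2p^{1-\delta}).\tag{4.2}$$

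The last term is $o(p)$. The pairs $(x,jq(x))$ are distinct modulo $p$, have non-zero second coordinate, and number at most $pJ$.

Fix $r$ with $J^r\ge p$ for large $p$. Substitute $x=zy$ and use orthogonality in the variable $\nu\bar z$. This shows that $\sum_{x,\,z\ne0}|T(x,z)|^{2r}$ is at most $p$ times the number of solutions of

$$\sum_{a=1}^r\frac1{y+i_a}\equiv\sum_{a=r+1}^{2r}\frac1{y+i_a}\pmod p,\qquad1\le i_a\le J.$$

There are at most $r!J^r$ tuples $(i_a)$ whose second half is a permutation of the first. For any other tuple the two sides are different rational functions over $\mathbb F_p$, so there are at most $2r$ values of $y$. Hence

$$\sum_{x,\,z\ne0}|T(x,z)|^{2r}\le p\,(r!J^rp+2rJ^{2r})=O(pJ^{2r}).$$

By Hölder's inequality, the first term of (4.2) is

$$O\big(J^{-2}(pJ)^{1-1/(2r)}(pJ^{2r})^{1/(2r)}\big)=O(pJ^{-1/(2r)})=o(p).\qquad∎$$

**Corollary 4.2.** *Fix a test $F$, an integer $\nu\ne0$, and $\varepsilon>0$. For primes $N^\varepsilon\le p\le N^{1/\varepsilon}$, uniformly in $u_0,u_1$,*

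$$\sum_{x=1}^{p-1}F(u_0+xu_1)\,e(\nu\bar x/p)=o(p).$$

**Proof.** Combine Corollary 3.3 and Lemma 4.1. ∎

## 5. Solution sets are independent of closed forms

The main result of this section is:

**Theorem 5.1.** *Let $(A,b,c)$ be a random program, $F$ a test, and $\psi$ a bounded continuous function on $\mathcal X$. Then*

$$\mathbb E\big[F(A,b,c)\,\psi(S(A,b))\big]=\mathbb E[F]\int\psi\,d\mu+o(1).$$

Bounding indicators by continuous functions, we obtain for open $\mathcal U$ and closed $\mathcal C$ in $\mathcal X$:

$$\begin{aligned}\Pr(F=1,\ S\in\mathcal U)&\ge\mu(\mathcal U)\Pr(F=1)-o(1),\\ \Pr(F=1,\ S\in\mathcal C)&\le\mu(\mathcal C)\Pr(F=1)+o(1).\end{aligned}\tag{5.1}$$

We first treat one equation $az=t$ in $s=d+1$ unknowns, and we parametrize it by its solutions. For a real $s$ by $s$ matrix $Y$ with columns $y_1,\dots,y_s$, define a row $a(Y)$ and a number $t(Y)$ by

$$a(Y)z=\det(y_1,\dots,y_d,z),\qquad t(Y)=\det Y.$$

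On $\Omega=\{Y:a(Y)\ne0\}$, the map $Y\mapsto(a,t)$ is a principal bundle for right multiplication by $H$.

Let $\mathcal Y=\Omega/\Gamma$. The class of $Y$ determines the grid $y_s+\mathbb Zy_1+\dots+\mathbb Zy_d$. In this way the fibre of $\mathcal Y$ over $(a,t)$ is the space of grids of covolume $|a|$ in the hyperplane $az=t$. It carries a copy of $\mu$.

If $a$ is a primitive integer row and $t$ is an integer, the integer matrices over $(a,t)$ form a single $\Gamma$-orbit. Its grid is the set of integer solutions of $az=t$. Given a scale $M$, let $[a,t]\in\mathcal Y$ be this orbit divided by $M$.

**Lemma 5.2.** *Fix a test $F$ and $\varepsilon>0$, and let $N^\varepsilon\le M\le N^{1/\varepsilon}$. Let $\Psi$ be a continuous, compactly supported function on $\mathcal Y$ with mean zero on every fibre. Then*

$$\sum_{a\text{ primitive},\ t\in\mathbb Z}F(a,t)\,\Psi([a,t])=o(M^{s^2}).\tag{5.2}$$

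*The estimate is uniform over any family of such $\Psi$ that is compact in the supremum norm and supported in a common compact set.*

**Proof.** There are $O(M^{ds}M^s)=O(M^{s^2})$ non-zero terms, so uniformity follows from the case of one $\Psi$. In the relevant range primitivity is a test, and we absorb it into $F$.

For a continuous, compactly supported function $\Phi$ of an $s$ by $s$ matrix, put

$$\Lambda_N(\Phi)=M^{-s^2}\sum_{Y\text{ integer}}F(a(Y),t(Y))\,\Phi(Y/M).$$

Suppose (5.2) fails along some sequence. Since $|\Lambda_N(\Phi)|$ is at most a Riemann sum for $|\Phi|$, we may assume that $\Lambda_N$ converges weakly to a Radon measure $\Lambda$. We claim that $\Lambda$ is invariant under right multiplication by $H$.

Fix $i\le d$ and $j\ne i$, and let $E(\theta)\in H$ be the shear that adds $\theta$ times column $i$ to column $j$. These shears generate $H$. Put $\Phi_\theta(Y)=\Phi(YE(\theta))$. Choose a prime $p$ between $M^{1/3}$ and $2M^{1/3}$, and fix an integer $\nu\ne0$. We shall show that

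$$\frac1p\sum_{\lambda=1}^{p-1}e(\nu\lambda/p)\,\Lambda_N(\Phi_{\lambda/p})=o(1).\tag{5.3}$$

The left side is a sum over pairs $(Y,\lambda)$. Those with $y_i\equiv0\pmod p$ contribute $o(1)$. For the others put $Z=YE(\lambda/p)$, which has the same $a$ and $t$ as $Y$. All columns of $Z$ are integral except $z_j$, and

$$pz_j\equiv\lambda z_i\not\equiv0\pmod p.$$

Let $v\in\{0,\dots,p-1\}^s$ be the residue of $pz_j$, and let $x=\bar\lambda$. Then

$$z_i=xv+pw,\qquad w\in\mathbb Z^s,\quad1\le x\le p-1.\tag{5.4}$$

Conversely, choose any $z_j\in p^{-1}\mathbb Z^s\setminus\mathbb Z^s$, any $w$ and $x$, and any integer columns in the positions other than $i$ and $j$. These data arise from exactly one pair, namely $\lambda=\bar x$ and $Y=ZE(-\lambda/p)$.

Group the terms by fixing everything except $x$. Within a group, $Z$ moves by $O(p^2)=o(M)$, so $\Phi(Z/M)$ is constant up to $o(1)$. Only one column moves, so $(a(Z),t(Z))$ is an affine function of $x$. The remaining weight is $e(\nu\bar x/p)$. By Corollary 4.2 the group sums to $o(p)$, uniformly. Only $O(M^{s^2})$ groups meet the support of $\Phi(\cdot/M)$. This proves (5.3).

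The functions $\theta\mapsto\Lambda_N(\Phi_\theta)$ are equicontinuous on $[0,1]$. So (5.3) gives

$$\int_0^1e(\nu\theta)\,\Lambda(\Phi_\theta)\,d\theta=0\qquad\text{for all }\nu\ne0.$$

The continuous function $\Lambda(\Phi_\theta)$ is therefore constant on $[0,1]$, and the claim follows.

By uniqueness of Haar measure, in each local trivialization of $\Omega$ the measure $\Lambda$ is the product of a measure on the base and Haar measure on $H$. The group $\Gamma$ acts freely and properly on $\Omega$, so

$$\Psi(Y\Gamma)=\sum_{\gamma\in\Gamma}\Phi(Y\gamma)$$

for some continuous $\Phi$ with compact support in $\Omega$. The Haar integral of $\Phi$ over each fibre is zero, and hence $\Lambda(\Phi)=0$. But the left side of (5.2) is $M^{s^2}\Lambda_N(\Phi)$. This contradicts the choice of the sequence. ∎

To handle $m$ equations we solve all but the last. Let $A'$ consist of the first $m-1$ rows of $A$, and let $\alpha$ be the last row. Put $\tau=N^{(m-1)/s}$ and $M=\rho/\tau$. Then

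$$M^d=N\tau,\qquad M^s=N\rho,\qquad M^{ds}=N^n.\tag{5.5}$$

Call $A'$ *regular* if it has the following three properties:

- it is primitive;
- it has a real right inverse $V$ of norm $O(1/N)$;
- its integer kernel has an $n$ by $s$ basis matrix $Q$ with entries $O(\tau)$.

The implied constants are regarded as fixed. When $m=1$ we take $Q=I$ and omit all terms involving $A'$.

Let $A'$ be regular, and put $a=\alpha Q$. Then $a=O(M^d)$, and $A$ is primitive exactly when $a$ is. The matrix $Q$ has an integer left inverse $U$, which can be chosen with entries of size $N^{O(1)}$ (Schrijver, 1986, Theorem 17.1).

Since $(\alpha-aU)Q=0$ and $A'$ is primitive, we have $\alpha-aU=k'A'$ for an integer row $k'$. Multiplying by $V$ gives $k'=-aUV+O(1)$. Therefore

$$\alpha=aU+\big(\lceil-aUV\rceil+k_0\big)A'\tag{5.6}$$

for a unique integer row $k_0=O(1)$, the rounding being componentwise. In particular, each $a$ comes from $O(1)$ rows $\alpha$.

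**Lemma 5.3.** *Typically, $A'$ is regular and the integer kernel of $A$ has a basis with entries $O(\rho)$.*

**Proof.** We use induction on $m$, with $n$ fixed. For $m=1$ regularity is trivial. For $m>1$ the bound on $Q$ is the induction hypothesis, and the bound on $V$ holds because a maximal minor of $A'/N$ is typically bounded away from zero.

Fix a regular $A'$ and $0<\eta<1$. Let $v\in\mathbb Z^s$ be primitive with $|v|\le\eta M$. The integer rows orthogonal to $v$ form a lattice of rank $d$ and covolume $|v|$, which has $d$ independent vectors of length $O(|v|)$. So it has $O(M^{d^2}/|v|)$ points of size $O(M^d)$.

Summing over $v$, we find that $O(\eta^dM^{ds})=O(\eta^dN^n)$ rows $a$ have a non-zero integer kernel vector of length at most $\eta M$. By (5.6), these account for $O(\eta^dN^n)$ rows $\alpha$.

For any other primitive $a$, the integer kernel has covolume $O(M^d)$ and minimum at least $\eta M$. By Minkowski's second theorem it has a basis of size $O_\eta(M)$. Multiplication by $Q$ gives the required basis. ∎

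**Proof of Theorem 5.1.** We may fix $c$ and count its entries among the constants of $F$. Typically $|\det B|\asymp N^m$. By Lemma 5.3, the lattice of $S(A,b)$ then typically has a bounded basis, so $S(A,b)$ lies in a compact set. We may therefore assume that $\psi$ has compact support and mean zero.

We may also restrict to regular $A'$, and absorb into $F$ a condition $|\det B|\ge\eta N^m$. Fix $A'$ and the first $m-1$ entries $b'$ of $b$. It suffices to prove, uniformly, that

$$\sum_{\alpha,\,b_m}F\,\psi(S(A,b))=o(N^{n+\beta}).\tag{5.7}$$

The point $\hat x=(B^{-1}b,0)$ has size $O(N^{\beta-1})$ and lies on the fixed line $\{x:A'x=b',\ y=0\}$. Since $N^{\beta-1}\ge\rho$, we can cover its range by $O(N^{\beta-1}/\rho)$ disjoint segments of length $\rho$. Fix one segment, and absorb into $F$ the condition that $\hat x$ lies in it. By (5.5) we have $M^{s^2}=N^{n+1}\rho$. So it is enough to bound the restricted sum by $o(M^{s^2})$.

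Choose an integer solution $x^0$ of $A'x=b'$ within $O(\rho)$ of the segment. This is possible because $Q=O(\tau)$ and $\tau\le\rho$. The substitution $x=x^0+Qz$ turns the last equation into $az=t$, where

$$t=b_m-\alpha x^0=\alpha(\hat x-x^0)=O(M^s).$$

Split the sum according to the boundedly many values of $k_0$ in (5.6). For each value, $\alpha$ and $b_m=t+\alpha x^0$ are closed forms in $(a,t)$, with constants $A',U,V,x^0,k_0$. Hence $F$, together with the conditions that $\alpha$ and $b_m$ lie in their ranges, becomes a test in $(a,t)$. Only the constants of this test depend on the choices we have made.

Let $T(z)$ be the vector of the last $d$ coordinates of $(x^0+MQz)/\rho$. The affine map $T$ has bounded coefficients. It carries $[a,t]$ to a grid of covolume $|\det B|/N^m\ge\eta$, whose rescaling to covolume one is $S(A,b)$.

For a general $Y$, the covolume of the image under $T$ of the grid of $Y$ is a continuous function $\Delta(T,a(Y))$, by the Cauchy–Binet formula. It vanishes when $a(Y)=0$. The triples $(T,a/M^d,t/M^s)$ that occur in our sum lie in a fixed compact subset of $\{\Delta>0\}$. Choose a continuous $\chi$ that equals one on this subset and has compact support in $\{\Delta>0\}$. Put

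$$\Psi_T(Y\Gamma)=\chi\big(T,a(Y),t(Y)\big)\;\psi\big(\text{the image grid, rescaled to covolume one}\big).$$

These functions are supported in a common compact set and depend continuously on $T$. On each fibre with $\Delta>0$, the rescaled map $T$ carries the invariant probability measure to $\mu$. So $\Psi_T$ has mean zero on every fibre. Our sum is $\sum F\,\Psi_T([a,t])$, which is $o(M^{s^2})$ by Lemma 5.2. ∎

## 6. Value functions are not closed forms

The next two theorems show that Theorems 5.2 and 5.1 of Blair and Jeroslow (1982) have no version that is uniform in the matrix.

**Theorem 6.1.** *Let $(A,b,c)$ be a random program, as in Definition 2.5.*

(i) *Typically, either (1.1) is inconsistent or $G-R=O(N^{n/d})$.*

(ii) *For every closed form $f$ in the sense of Definition 2.3, and every sequence $\varepsilon_N\to0$,*

$$\Pr\big(|f(A,b,c)-G(A,b,c)|\le\varepsilon_NN^{n/d}\big)\longrightarrow0.$$

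**Proof.** We may assume the conclusion of Lemma 5.3. We may also assume that the following quantities are bounded away from zero:

- the entries of $A/N$;
- the $m$ by $m$ minors of $(A/N\mid b/N^\beta)$;
- the maximal minors of the matrix obtained by appending the row $c/N$ to $A/N$.

Suppose (1.1) is consistent. The relaxation is bounded, since $A$ is positive, so it has an optimal basis. There are finitely many bases, and the distribution is symmetric in the columns. It is thus enough to treat the instances for which $B$ is optimal. On solutions of $Ax=b$ we then have

$$cx=R+\tilde cy,\qquad R=c_BB^{-1}b,$$

where $\tilde c$ is the vector of reduced costs. Its entries are ratios of minors, so they are positive and of order $N$.

We claim that an optimal integer solution has $y=O(\rho)$. If $\beta=n/d$, this holds for every feasible solution, since $x_j\le b_1/a_{1j}$.

If $\beta>n/d$, the entries of $B^{-1}b$ are positive and of order $N^{\beta-1}$, and $N^{\beta-1}/\rho\to\infty$. By Lemma 5.3, some integer solution of $Ax=b$ has $y\ge0$ and $y=O(\rho)$. Since $B^{-1}B'=O(1)$, this solution is feasible. An optimal solution therefore has $\tilde cy=O(N\rho)$. This proves the claim, and (i) follows.

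For (ii), consider the hyperplane

$$\Pi=\big\{v\in\mathbb R^d:\ |\det B|^{1/d}\,\tilde cv=f-c_BB^{-1}b\big\}.$$

Its unit normal and its offset are closed forms. If $|f-G|\le\varepsilon_NN\rho$, then $S(A,b)$ has a point that lies in a fixed closed ball $K$ and within $o(1)$ of $\Pi$.

Let $\eta>0$. The hyperplanes within distance one of $K$ form a compact family. Divide it into finitely many classes, by cutting the range of the normal and offset into small boxes. If the boxes are small enough, each class has a compact set $E$ of volume at most $\eta$ that contains all points of $K$ sufficiently close to any hyperplane of the class.

Membership of $\Pi$ in a given class is a test, and the grids meeting $E$ form a closed set. By (5.1) and (2.1),

$$\Pr(\Pi\text{ is in the class and }S\text{ meets }E)\le\eta\Pr(\Pi\text{ is in the class})+o(1).$$

The sum over the classes is at most $\eta+o(1)$, and $\eta$ is arbitrary. ∎

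**Theorem 6.2.** *Let $\beta=n/d$. There is a $\delta_0>0$, depending only on $m$ and $n$, such that every test disagrees with the consistency of a random program with probability at least $\delta_0-o(1)$.*

**Proof.** Let $F_0$ test the following conditions:

$$a_{ij}\ge\eta N\ \text{ for all }i,j,\qquad|\det B|\ge\eta N^m,\qquad B^{-1}b\in[\delta\rho,2\delta\rho]^m.$$

For small fixed $\eta$ and $\delta$, the probability that $F_0=1$ is bounded away from zero.

On these instances, consider the polytope $\{y\ge0:B^{-1}(b-B'y)\ge0\}$, divided by $|\det B|^{1/d}$. The program is consistent exactly when $S(A,b)$ meets it. If $\delta$ is small in terms of $\eta$, the polytope lies in $[0,\frac12]^d$, since $x_j\le b_1/a_{1j}$. It also contains a fixed cube $[0,\delta']^d$, since $B^{-1}B'=O(1)$.

Let $\mathcal U_1$ be the set of grids meeting $(0,\delta')^d$, and $\mathcal U_0$ the set of grids missing $[0,\frac12]^d$. Both are open and non-empty. When $F_0=1$, a test $F$ errs if $F=1$ and $S\in\mathcal U_0$, or if $F=0$ and $S\in\mathcal U_1$. Apply (5.1) to the tests $F_0F$ and $F_0(1-F)$. The probability of error is at least

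$$\min\{\mu(\mathcal U_0),\mu(\mathcal U_1)\}\,\Pr(F_0=1)-o(1).\qquad∎$$

**Remark.** Consistent programs have probability bounded away from zero for every $\beta\ge n/d$, so Theorem 6.1(ii) also holds conditionally on consistency. For $\beta=n/d$, apply Theorem 6.2 to $F=0$. For $\beta>n/d$, the vector $b$ lies in the cone of the columns of $A$ with probability bounded away from zero. The proof of Theorem 6.1 then typically supplies a feasible point.

## 7. An example: the Frobenius number

Let $a=(a_1,\dots,a_n)$ be a primitive positive row. Its Frobenius number $g(a)$ is the largest integer $b$ for which $ax=b$ has no non-negative integer solution. For $n=2$ it is $a_1a_2-a_1-a_2$. Let $n\ge3$ and $d=n-1$, and put

$$g^*(a)=g(a)/(a_1\cdots a_n)^{1/d}.$$

For $S\in\mathcal X$, let $\operatorname{cov}(S)$ be the least $r$ such that the translates of $\{v\ge0:\sum v_j\le r\}$ by the points of $S$ cover $\mathbb R^d$. This is a continuous function of $S$.

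We use two published facts. The first is the identity of Kannan (1992), which in our notation says that, for any integer $b$,

$$\frac{g(a)+a_1+\dots+a_n}{(a_1\cdots a_n)^{1/d}}=\operatorname{cov}\big(D_aS(a,b)\big),\qquad D_a=\frac{\operatorname{diag}(a_2,\dots,a_n)}{(a_2\cdots a_n)^{1/d}}.\tag{7.1}$$

The second is that $\Theta(r)=\mu\{S:\operatorname{cov}(S)>r\}$ is continuous (Marklof, 2010). The case $F=1$ of (7.2) below is Marklof's limit law.

**Theorem 7.1.** *Let $n\ge3$, and let $a$ be uniform among the primitive rows in $[1,N]^n$. For every test $F$ and every $r>0$,*

$$\Pr\big(F(a)=1,\ g^*(a)>r\big)=\Theta(r)\Pr\big(F(a)=1\big)+o(1).\tag{7.2}$$

*For every closed form $f$ in the sense of Definition 2.3, and every sequence $\varepsilon_N\to0$,*

$$\Pr\big(|f(a)-g(a)|\le\varepsilon_N\,g(a)\big)\longrightarrow0.\tag{7.3}$$

**Proof.** We use Theorem 5.1 with $m=1$. Typically $a/N$ lies in a compact subset of $(0,1]^n$. There the left side of (7.1) is $g^*(a)+o(1)$.

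Cut this subset into small boxes. Membership in a box is a test. Replacing $D_a$ by its value $D$ at a fixed point of the box changes the right side of (7.1) by a factor that tends to one as the boxes shrink. The map $D$ preserves $\mu$. Apply (5.1) to the sets $\{\operatorname{cov}(DS)>r'\}$ and $\{\operatorname{cov}(DS)\ge r'\}$, with $r'$ near $r$, and sum over the boxes. The continuity of $\Theta$ gives (7.2).

For (7.3), let $\eta>0$. Partition $[0,\infty)$ into finitely many intervals, each of which has a slight enlargement with mass at most $\eta$ under the law of $\operatorname{cov}$. Whether $f(a)/(a_1\cdots a_n)^{1/d}$ lies in a given interval is a test. On the event in (7.3), for large $N$, the number $g^*(a)$ lies in the corresponding enlargement. By (7.2), this has total probability at most $\eta+o(1)$. ∎

By Proposition 2.4, the classical case needs no hypothesis on sizes.

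**Corollary 7.2.** *Let $n\ge3$, and take finitely many formulas built from $a_1,\dots,a_n$ and rational constants by arithmetic, real radicals, maxima, greatest common divisors and rounding. The primitive positive rows at which at least one of these formulas equals $g(a)$ have density zero.*
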